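# SOLVING ALL THE SUBPROBLEMS OF THE RECURSIVE ASSIGNMENT METHOD IN LESS THAN CUBIC TIME

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Thompson's recursive method solves an $n\times n$ assignment problem by solving, for every $k$, the subproblem formed by the first $k$ rows. Shortest augmenting paths produce this whole sequence of primal and dual solutions in $O(n^3)$ time. We give faster randomized methods for a matrix that is known in advance and has integer entries between $0$ and $C$, where $C$ is polynomial in $n$.

Using fast matrix multiplication, the expected time is $O(n^{2.83})$ for $C\le n$, and its exponent stays below 3 for $C\le n^{1.62}$. For every polynomial $C$ the expected time is $n^3/2^{\Omega(\sqrt{\log n})}$. The same bounds hold for finding a best assignment of every cardinality.

For polynomially bounded integers, we also show that these problems can be solved with an exponent below 3 if and only if the min-plus matrix product can.

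**Key Words:** Assignment problems, Recursive method, Maximum cost effect, Min-plus product, Subcubic equivalence.

## 1. Introduction

The recursive method of Thompson [17] brings the rows of an assignment problem in one at a time. If the rows are sellers and the columns are buyers, it finds an optimal allocation and the lowest equilibrium prices for each of $n$ nested markets $P_1,\dots,P_n$. With shortest augmenting paths this takes $O(n^3)$ time, which for many years was also the cost of solving $P_n$ alone. A single problem with polynomially bounded integer data can now be solved in nearly $n^2$ time [5]. Applying that algorithm $n$ times, however, brings us back to $n^3$.

This paper asks whether the whole sequence really needs cubic time, and how the answer depends on the maximum cost $C$. Thompson observed that his running times grew with $C$. He also observed that his dual variables move in one direction only, and we use the second observation to control the first. Throughout, the matrix is known in advance, its entries are polynomially bounded integers, and $\omega\le 2.372$ is an exponent for matrix multiplication. We prove the following.

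(a) For $n\le C\le n^{4-\omega}$, all the problems $P_k$ can be solved in expected time $n^3\,(C/n^{4-\omega})^{1/(6-\omega)}$, up to logarithmic factors (Theorem 1).

(b) For any polynomial $C$ the task reduces to min-plus products. It can therefore be done in expected time $n^3/2^{\Omega(\sqrt{\log n})}$ (Theorem 2).

(c) Conversely, every min-plus product with entries up to $W$ can be read from the prices of an instance with $C=(n+1)W$ (Theorem 3). Even the optimal values alone can be found with an exponent below 3 only if the min-plus product can (Theorem 4).

The algorithms also find a best assignment of $k$ pairs for every $k$.

The closest earlier results are these. Gassner and Klinz [11] find best assignments of all cardinalities in $O(n^3)$ time. For unweighted graphs with $m$ edges, Bosek, Leniowski, Sankowski and Zych [4] process arriving rows in $O(m\sqrt n)$ total time without knowing them in advance. The unfolding of Kao, Lam, Sung and Ting [12], followed by one minimum cost flow computation [8], gives the values of all the $P_k$ in $(n^2C)^{1+o(1)}$ time, which is already cubic at $C=n$. For $C\ge n$ we know of no earlier method that saves more than logarithmic factors over $n^3$, even for the values alone.

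Several ideas are borrowed. The extreme dual solutions of Section 2 are classical [10,16]. Counting modulo a random prime, and removing the false counts through nested intervals, comes from Chi, Duan, Xie and Zhang [9]. The use of sampled columns with dominance products comes from Chan, Vassilevska Williams and Xu [6]. Obtaining exact distances from repeated approximations is as in Klein and Subramanian [13]. Liu [14] batched matrix-vector products to find approximate matchings for a known sequence of updates. The construction of Section 7 is modelled on reductions of Abboud and Vassilevska Williams [1]. The new part is a way of running many exact augmenting path searches together. They have different assignments and prices, and each may be $n$ steps deep, yet few rounds of matrix products serve them all.

## 2. Notation and Preliminary Results

Let $c_{ij}\in\{0,\dots,C\}$ be the bid of buyer (column) $j$ for the good of seller (row) $i$, where $1\le i,j\le n$ and $C\le n^{O(1)}$. Problem $P_k$ asks for a matching of largest total bid between rows $1,\dots,k$ and the columns. Its value is $Z_k$. Its dual is

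$$\text{Minimize }\sum_{i\le k}u_i+\sum_jv_j\quad\text{subject to}\quad u,v\ge0,\qquad \ell_{ij}=u_i+v_j-c_{ij}\ge0. \tag{1}$$

A cell is *tight* if its slack $\ell_{ij}$ is zero. A *line* is a row or a column. Since bids are nonnegative, we always take an optimal assignment $M$ that covers all $k$ rows. Columns not covered are *free*. An assignment covering the rows and a feasible dual are both optimal exactly when the assigned cells are tight and $v_j=0$ on the free columns. Adding a line of zeros changes nothing, so rectangular matrices may be padded to square ones.

**Definition.** An optimal dual is *least* if its $v$ is componentwise smallest among optimal duals. It is *Thompson's dual* if its $u$ is componentwise smallest; this is the maximum buyer surplus solution of [17]. A *complete recursive solution* consists of an optimal assignment and these two duals for every $P_k$.

The *network* of $(M,u,v)$ has the lines as its nodes. There is an arc of length $\ell_{ij}$ from each row $i$ to each column $j$, and an arc of length 0 from each assigned column to its mate. A column with $v_j=0$ is called a *root*.

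**Lemma 1.** Let $M$ and $(u,v)$ be optimal. Then $(u,v)$ is least if and only if every column can be reached from a root by a path of length zero.

**Proof.** Suppose the paths exist, and let $(u',v')$ be optimal. At a root $v'_j\ge v_j$. If $v'_j\ge v_j$ and $i$ is the mate of $j$, then $u'_i\le u_i$, because $(i,j)$ is tight in both duals. If $u'_i\le u_i$ and $\ell_{ij}=0$, then $v'_j\ge v_j$. Following the paths gives $v'\ge v$.

Conversely, let $S$ be the set of nodes not reached in this way, and suppose it contains a column. Then $S$ is a union of assigned pairs, its columns have $v_j>0$, and no tight cell joins a row outside $S$ to a column in $S$. Lowering $v$ and raising $u$ on $S$ by a small amount gives another optimal dual. So $(u,v)$ is not least. ∎

Now let $M$ be optimal for $P_{k-1}$, and let $(u,v)$ be its least dual. Add row $k$ with

$$u_k=\max_j\,(c_{kj}-v_j). \tag{2}$$

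Let $d_z$ be the distance from row $k$ to node $z$. Let $f$ be a nearest free column, let $\Delta=d_f$, and let $\Pi$ be a simple shortest path to $f$. Put

$$u_i^*=u_i-(\Delta-d_i)^+,\qquad v_j^*=v_j+(\Delta-d_j)^+. \tag{3}$$

The *backshift* along $\Pi$ assigns each row of $\Pi$ to the column that follows it.

**Lemma 2.**

(a) The dual $(u^*,v^*)$ is feasible, is tight on $M$ and on $\Pi$, and vanishes on the columns free in $M$.

(b) The backshift gives an optimal assignment for $P_k$, and $(u^*,v^*)$ is the least dual of $P_k$.

**Proof.** Since $d_j\le d_i+\ell_{ij}$, all slacks stay nonnegative. Every shortest path to a node with $d_z\le\Delta$ acquires length zero. An assigned row has the same distance as its mate, and free columns have $d_j\ge\Delta$. Also $u_i^*\ge c_{if}\ge0$. This proves (a), and with it the optimality claims in (b).

We check the condition of Lemma 1 in the new network. The reverse of $\Pi$ is a path of length zero from the root $f$. If $d_j\le\Delta$, take an old shortest path from $k$ to $j$. The part after its last node on $\Pi$ survives the backshift, so $j$ is reached from $f$. If $d_j>\Delta$, take the old path of length zero from a root to $j$. All its nodes have distance greater than $\Delta$, so neither (3) nor the backshift affects it. ∎

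Starting from $v=0$, Lemma 2 shows that the least duals exist and are integral. It also gives the following property.

$$\text{As }k\text{ increases, each }v_j\text{ only rises and each }u_i\text{ only falls, within }[0,C]. \tag{4}$$

**Lemma 3.** Thompson's duals for all the $P_k$ can be read from the least duals of one instance of order $2n$ with maximum cost $C$.

**Proof.** Start with the full matrix. For each row $i>k$, add a column that bids $C$ on row $i$ and 0 elsewhere. Call the result $P'_k$.

An optimal dual of $P_k$ extends to a feasible dual of $P'_k$ if we put $u_i=C$ for $i>k$ and give the new columns the value 0. Its objective is $Z_k+(n-k)C$. The obvious assignment attains this, so the extension is optimal. Conversely, any feasible dual of $P'_k$ spends at least $(n-k)C$ on the rows $i>k$ and the new columns. Hence an optimal one restricts to an optimal dual of $P_k$.

After transposition and padding, $P'_n,P'_{n-1},\dots,P'_1$ are successive subproblems of one matrix. Their least duals minimize the original $u$. ∎

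It is therefore enough to compute optimal assignments and least duals.

We use a random access machine with $O(\log n)$-bit words, and $\tilde O$ hides powers of $\log n$. Fix $\omega\in[2,2.372]$ such that matrices of order $N$ can be multiplied in $O(N^\omega)$ operations; the value $2.372$ is admissible [2]. Matrices of order $N$ over $\mathbb Z[z]/(z^p-1)$, with $O(\log n)$-bit coefficients, can then be multiplied in $\tilde O(pN^\omega)$ time. We also use four published facts, each for polynomially bounded integers.

**(F1)** [5] With high probability, a maximum weight perfect bipartite matching on $O(n)$ nodes can be found in $\tilde O(n^2)$ time. So can single source shortest paths, with negative lengths allowed but no negative cycle.

**(F2)** [15] For matrices $A,B$ of order $N$, all the numbers $\#\{j:A_{ij}\le B_{jt}\}$ can be found in $\tilde O(N^{(3+\omega)/2})$ time. This is the *dominance product*.

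**(F3)** [7,19] All the numbers $\min_j(A_{ij}+B_{jt})$ can be found deterministically in $N^3/2^{\Omega(\sqrt{\log N})}$ time. This is the *min-plus product*.

**(F4)** [18] If a triangle of negative weight in a graph can be detected with an exponent below 3, then the min-plus product can be computed with an exponent below 3.

## 3. Outline of the Block Method

Choose an integer $x$ and put $N=\lceil n/x\rceil$. We aim to save a factor $x$ over $n^3$.

Divide the $n$ recursive steps into $N$ *blocks*, each of at most $x$ consecutive steps. The problem $P_k$ from which a block starts is solved from scratch. First (F1) gives an optimal $M$. A second use of (F1) gives the smallest $v\ge0$ satisfying

$$v_j\ge v_{M(i)}+c_{ij}-c_{i,M(i)}\qquad\text{for all }i\le k\text{ and all }j.$$

Every optimal dual satisfies this system, so its smallest solution vanishes on the free columns. With $u_i=c_{i,M(i)}-v_{M(i)}$ it is the least dual. Optimality and the condition of Lemma 1 can be checked in $O(n^2)$ time, and we repeat the computation if the check fails. All the starting solutions together take expected time $\tilde O(n^3/x)$.

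The blocks can now proceed side by side. Least duals are unique, so each block ends at the dual with which the next begins. Thus (4) bounds the movement of the duals summed over all blocks.

Within a step we cannot afford to read each row that the search reaches. Divide the rows, and likewise the columns, into at most $x$ *groups* of size at most $N$. A search will consult a table of counts, which tells it whether a given line has a useful cell in a given group. It reads the group only if the answer is yes.

The tables become outdated as columns are labelled. The search corrects them directly until $N$ columns have been labelled, and then stops and asks for a *refresh*. When all unfinished blocks are waiting, one *batch* of matrix products serves them all. In each product one factor is formed from $c$ and is common to the blocks, while the other has one column per block.

Sections 4 and 5 give two ways of defining the counts.

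## 4. The Recursive Step for Moderate Costs

Assume $n\le C\le n^{4-\omega}$, and set

$$x=\left\lfloor (n^{4-\omega}/C)^{1/(6-\omega)}\right\rfloor,\qquad Q=\lceil 2xC/n\rceil. \tag{5}$$

Then $x^3C\le n^2$, so that $x^3\le n$ and $Q=O(n)$. Choose a prime $p$ uniformly from those in $[Q,2Q]$. The same prime is used in all blocks. Call a cell *false* if its slack is a nonzero multiple of $p$.

We carry out (3) by the usual labelling process. Row $k$ is labelled first, and $U$ denotes the set of unlabelled columns. If a tight cell joins a labelled row to $U$, we label its column and that column's mate. Otherwise we make a *shift*, which subtracts 1 from $u$ on the labelled rows and adds 1 to $v$ on the labelled columns. We stop on labelling a free column. A node that gets labelled does so after exactly $d_z$ shifts, and there are $\Delta$ shifts in all. Hence the result is (3).

Rows labelled before the latest refresh are *old*, and they form the set $R$. The other labelled rows are *recent*. A refresh records the current duals $(\hat u,\hat v)$. For all lines, groups $G$ and residues $r$ modulo $p$, it supplies

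$$\alpha(i,G,r)=\#\{j\in U\cap G:\ c_{ij}-\hat v_j\equiv r\}, \tag{6}$$

$$\beta(j,G,r)=\#\{i\in R\cap G:\ c_{ij}-\hat u_i\equiv r\}. \tag{7}$$

Between refreshes we keep (6) correct for the recent rows only. When a row is labelled, we subtract from its counts the columns labelled since the refresh. When a column is labelled, we subtract it from the counts of the recent rows. Each of these operations takes $O(N)$ time. The table (7) needs no correction.

A *row item* is a set of cells $\{i\}\times(U\cap G)$ with $i$ recent. A *column item* is a set of cells $(R\cap G)\times\{j\}$ with $j\in U$. Suppose $\tau$ shifts have been made since the refresh. Then $v=\hat v$ on $U$ and $u=\hat u-\tau$ on $R$. So the number of tight cells in a row item or a column item is, respectively,

$$\alpha(i,G,u_i)-\varphi\qquad\text{or}\qquad\beta(j,G,v_j-\tau)-\varphi, \tag{8}$$

where $\varphi$ is the number of false cells in the item. Lemma 4 will make $\varphi$ available in constant time.

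Items waiting to be examined are kept on an *agenda*. Labelling a row appends its items. To *reset* the agenda is to replace it by all the row items and, if $R\ne\emptyset$, all the column items, in a fixed order.

**Step M.**

1. Define $u_k$ by (2). Erase all labels, empty the agenda, refresh, and label row $k$.
2. If the agenda is empty, make a shift and reset the agenda.
3. Look at the first item. If it is the item of a column that has since been labelled, or if its count (8) is zero, delete it and go to 2.
4. Scan the item for its first tight cell $(i,j)$. Label $j$ with predecessor $i$. If $j$ is free, backshift and stop. Otherwise label the mate of $j$.
5. If $N$ columns have been labelled since the last refresh, declare all labelled rows old, refresh, and reset the agenda. In either case go to 2.

The items cover all cells between labelled rows and $U$. Between resets no slack changes and $U$ only shrinks, so a deleted item cannot acquire a tight cell. A shift is therefore made only when no tight cell joins a labelled row to $U$, and Step M is correct.

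The counts (8) are exact for every prime. Consequently, once the starting solutions are fixed, *the sequence of labels and dual changes does not depend on $p$*.

**Lemma 4.** The numbers of false cells in all the sets $\{i\}\times(U\cap G)$ and $(R\cap G)\times\{j\}$ can be maintained, over all blocks, in expected time $\tilde O(n^3/x+n^2C/Q)$.

**Proof.** Let $L=\lceil\log_2Q\rceil$. For $s<L$, let $F_s$ be the set of cells $(i,j)$ for which $u'+v'-c_{ij}$ is a nonzero multiple of $p$ for some integers $u',v'$ with

$$\lfloor u'/2^s\rfloor=\lfloor u_i/2^s\rfloor,\qquad\lfloor v'/2^s\rfloor=\lfloor v_j/2^s\rfloor.$$

Let $F_L$ contain every cell. Then $F_0\subseteq F_1\subseteq\dots\subseteq F_L$, and $F_0$ is the set of false cells.

For a given cell, the numbers $u'+v'-c_{ij}$ fill an interval of fewer than $2^{s+1}$ integers, so membership can be tested in constant time. Each nonzero one has $O(\log n)$ prime factors, and $[Q,2Q]$ contains $\Omega(Q/\log Q)$ primes. For duals that do not depend on $p$, it follows that

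$$\mathbb E\,[\text{number of cells of }F_s\text{ in a given line}]=\tilde O(n2^s/Q). \tag{9}$$

This also holds for $s=L$.

Each block stores each $F_s$ in doubly linked lists, by rows and by columns. Building the lists at the start of every block, and for each new row, takes $\tilde O(n^3/x)$ time in all.

During a shift, change the duals one at a time in a fixed order. When a dual $y$ changes, consider in decreasing order the levels $s<L$ for which $\lfloor y/2^s\rfloor$ changes. Rebuild that line of $F_s$ by scanning the same line of $F_{s+1}$, which is already correct. Removing a cell is charged to its insertion. By (4), a line is rebuilt at level $s$ at most $C/2^s$ times over all blocks. By (9), the expected cost for all lines and levels is $\tilde O(n^2C/Q)$.

The required counters are adjusted in constant time whenever a cell enters or leaves $F_0$. When a line enters or leaves $U$ or $R$, we adjust them by scanning that line of $F_0$. This happens $O(n)$ times per step. By (9), the expected total is $\tilde O(n^3/Q)$, which is within the bound because $C\ge n$. ∎

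**Lemma 5.** All refreshes together take $\tilde O(x^4QN^\omega)$ time.

**Proof.** Let a superscript $t$ denote the block. Then $\alpha^t(i,G,r)$ is the coefficient of $z^r$ in

$$\sum_{j\in G}z^{c_{ij}}\cdot\big(\mathbf 1[j\in U^t]\,z^{-\hat v^t_j}\big)\pmod{z^p-1}.$$

For all $i$ in one row group and all $t$, this is one product of matrices of order $N$. There are at most $x^2$ pairs of groups, and $\beta$ is found in the same way from the transpose of $c$. So a batch costs $\tilde O(x^2QN^\omega)$. A block has at most $x$ steps, each with at most $x+1$ refreshes. Hence there are $O(x^2)$ batches. ∎

**Theorem 1.** Suppose the matrix is given in advance and has integer entries in $[0,C]$, where $n\le C\le n^{4-\omega}$. Then a complete recursive solution can be found, without error, in expected time

$$\tilde O\Big(n^3\,\big(C/n^{4-\omega}\big)^{1/(6-\omega)}\Big).$$

In particular, the time is $O(n^{2.83})$ when the entries are at most $n$. For each fixed $\varepsilon>0$, the exponent is below 3 when they are at most $n^{4-\omega-\varepsilon}$.

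**Proof.** We show that every part of the work is $\tilde O(n^3/x)$. Section 3 does this for the starting solutions. Lemma 4 and (5) do it for the false cells.

A scan in line 4 of Step M costs $O(N)$ and produces a label. The corrections to (6) and the new agenda items cost $O(N+x)=O(N)$ per label. There are $O(n^2)$ labels over all steps, which gives $O(n^3/x)$.

Each deletion from the agenda is charged to the corresponding insertion. The resets that follow refreshes cost $O(nx)$ each and $O(n^2x^2)$ in all. This is $O(n^3/x)$ since $x^3\le n$.

Consider a shift made with $q$ labelled rows. Together with its reset it costs $O(qx)$ if $R$ is empty, and $O(nx)$ otherwise. In the second case $q\ge N$, so in both cases the cost is $O(qx^2)$. By (4), the numbers $q$ sum to at most $nC$. The total is $O(nCx^2)$, which is $O(n^3/x)$ since $x^3C\le n^2$.

Finally, by Lemma 5 the refreshes cost $\tilde O(x^{5-\omega}Cn^{\omega-1})$. This is $\tilde O(n^3/x)$ since $x^{6-\omega}C\le n^{4-\omega}$. Lemma 3 supplies Thompson's duals at the same cost. ∎

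## 5. The Recursive Step for Large Costs

For large $C$ there are too many unit shifts. We now round the arc lengths, so that the cells of a row fall into a few classes, and remove the error by repetition.

A *rounded search* chooses integer lengths with

$$\ell_{ij}/2\le\tilde\ell_{ij}\le\ell_{ij}. \tag{10}$$

It computes the distances $\tilde d$ from row $k$ under these lengths, together with a shortest path tree. The rounding may differ from one search to the next.

**Step L.**

1. Define $u_k$ by (2).
2. Make a rounded search. Let $\tilde\Delta$ be the distance to a nearest free column.
3. If $\tilde\Delta=0$, backshift along the path to that column and stop.
4. Put $\pi_z=(\lceil\tilde\Delta/2\rceil-\tilde d_z)^+$ for every node $z$. Replace $u_i$ by $u_i-\pi_i$ and $v_j$ by $v_j+\pi_j$. Go to 2.

**Lemma 6.** Step L stops after $O(\log n)$ searches with an optimal assignment and the least dual of $P_k$.

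**Proof.** Let $(u^*,v^*)$ be given by (3) at the start of the step. For the current duals put $\rho_i=u_i-u^*_i$ and $\rho_j=v^*_j-v_j$. We show that $(u,v)$ stays feasible, tight on $M$ and zero on the free columns, and that $\rho\ge0$. All of this holds at the start.

Suppose it holds before a search. By Lemma 2(a), $\rho$ agrees on mates and vanishes on free columns. Hence the current length of a path from $k$ to $z$ is its length under $(u^*,v^*)$ plus $\rho_k-\rho_z$.

Two things follow. First, the current distance to the set of free columns is exactly $\rho_k$, because $\Pi$ has length zero under $(u^*,v^*)$. Thus $\rho_k/2\le\tilde\Delta\le\rho_k$. Second, $\rho_z\ge\rho_k-2\tilde d_z$ for every $z$. If $\pi_z\ge1$, we conclude that

$$\rho_z\ \ge\ \tilde\Delta-2\tilde d_z\ \ge\ 2\pi_z-1\ \ge\ \pi_z.$$

So line 4 preserves $\rho\ge0$. In particular, $u$ stays nonnegative and the free columns are unchanged. Slacks stay nonnegative because $\pi_i-\pi_j\le\tilde\ell_{ij}\le\ell_{ij}$. Assigned cells stay tight because mates have equal distances.

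Each execution of line 4 lowers the integer $\rho_k\le C$ by at least $\rho_k/4$. After $O(\log n)$ searches we therefore have $\tilde\Delta=0$. By (10) the path found is then tight, so the new assignment and $(u,v)$ are optimal. Since $v\le v^*$ and $v^*$ is least, $v=v^*$. Tightness of the assigned cells gives $u=u^*$. ∎

Take $x=\lceil n^{1/15}\rceil$. The blocks make their searches in $\tilde O(x)$ common *rounds*, with one search per unfinished block in each round. The duals are fixed during a search.

At the start of a round, draw $x^2$ columns independently and uniformly. They are called *hubs* and are shared by all blocks. Within a block, let $a(i)$ be a hub of smallest slack in row $i$, and let $\lambda_i$ be that slack. A cell is *short* if $\ell_{ij}<\lambda_i$. The expected number of short cells in a row is at most

$$\sum_{q=1}^n(1-q/n)^{x^2}\le n/x^2. \tag{11}$$

Short cells keep their lengths. For any other cell put $\tilde\ell_{ij}=\lambda_i+\tau$, where $\tau$ is the largest of $0,1,2,4,8,\dots$ that does not exceed $\ell_{ij}-\lambda_i$. This satisfies (10). The cells of one row with the same $\tau$ form a *bundle*. A row has $O(\log n)$ bundles, and membership in a bundle can be tested in constant time.

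Let $T(x)$ be the time for one min-plus product of order $x$ with integer entries of absolute value $O(C)$.

**Lemma 7.** The short cells of all the searches can be listed in expected time $\tilde O\big(n^3/x+(n/x)^3\,T(x)\big)$.

**Proof.** Finding the $\lambda_i$ costs $O(nx^2)$ per search. Divide the columns into strips of width at most $x$. For each strip $S$, row $i$ and block $t$, compute $\min_{j\in S}(v^t_j-c_{ij})$. One round needs $O((n/x)^2(N/x))$ min-plus products of order $x$, so all rounds need $\tilde O((n/x)^3)$.

These minima show which strips contain a short cell of a given row, and we scan only those strips. By (11), reading the minima and scanning take expected time $O(n/x)$ per row. There are $\tilde O(n)$ searches in all. ∎

**Lemma 8.** Given the short cells, all the rounded searches take expected time $\tilde O(n^3/x)$.

**Proof.** Use Dijkstra's method, treating each bundle as a single heap entry. When row $i$ is labelled, its short cells and its bundles enter the heap, with key $\tilde d_i$ plus their rounded length. When an entry of least key is removed, all its unlabelled columns and their mates are labelled with that key.

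Again let $U$ be the set of unlabelled columns. A refresh gives, for every bundle and column group $G$, the number of columns of the bundle in $U\cap G$. We refresh at the start of the search. We refresh again after processing an entry whenever at least $N$ columns have been labelled since the last refresh. This makes at most $x+1$ refreshes per search.

To process a bundle, test the fewer than $N$ columns labelled since the refresh, and subtract those in the bundle from its counts. Then scan the groups whose counts are still positive. The subtraction costs $O(N)$. Each scan also costs $O(N)$ and labels at least one new column. By (11), a search therefore takes expected time $\tilde O(nN)$ apart from refreshes. The total is $\tilde O(n^3/x)$.

It remains to compute the counts. In block $t$, the condition $\ell_{ij}-\ell_{ia}\ge\tau$ is equivalent to

$$c_{ij}-c_{ia}+\tau\ \le\ v^t_j-v^t_a. \tag{12}$$

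Fix a hub $a$ and a threshold $\tau$. The left side depends only on $(i,j)$, and the right side only on $(j,t)$. For $j\notin U^t$, replace the right side by $-C-1$, so that (12) fails. One dominance product of order $N$ for each pair of groups now counts the $j\in U^t\cap G$ satisfying (12), for all $i$ and $t$. The count for a bundle of row $i$ is the difference of two such counts, taken at $a=a(i)$ and consecutive thresholds.

There are $\tilde O(x^2)$ batches. Each involves $x^2$ hubs, $O(\log n)$ thresholds and at most $x^2$ pairs of groups. By (F2), the total time is

$$\tilde O(x^6N^{2.686})=O(n^{2.91})=O(n^3/x).\qquad∎$$

Combining Section 3 with Lemmas 3, 6, 7 and 8, and then using (F3), gives the following.

**Theorem 2.** Suppose the matrix is given in advance and has integer entries in $[0,C]$, where $C\le n^{O(1)}$. Then a complete recursive solution can be found in expected time

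$$\tilde O\big(n^3/x+(n/x)^3\,T(x)\big),\qquad x=\Theta(n^{1/15}).$$

In particular, it can be found without error in expected time $n^3/2^{\Omega(\sqrt{\log n})}$. Any bound $T(x)=\tilde O(x^{3-\varepsilon})$ with $0<\varepsilon\le1$ gives expected time $\tilde O(n^{3-\varepsilon/15})$.

## 6. Solution of an Example

We illustrate (8) on the example of [17], whose rows are $(15,14,17)$, $(19,22,20)$ and $(17,21,14)$. Take a single group and $p=2$. In $P_2$, rows 1 and 2 are assigned to columns 3 and 2. The least dual is $u=(17,22)$, $v=(0,0,0)$.

Row 3 enters with $u_3=21$. Column 2 and row 2 are labelled, leaving $U=\{1,3\}$. The bids of row 2 in these columns are 19 and 20, so its table (6) has the count 1 at both residues.

| Shifts made | Slacks of row 2 on $U$ | Count $\alpha$ | False cells | Tight cells |
|---|---|---|---|---|
| 0 | 3, 2 | 1 | 1 | 0 |
| 1 | 2, 1 | 1 | 1 | 0 |
| 2 | 1, 0 | 1 | 0 | 1 |

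The item of row 2 is not scanned until after the second shift. The scan labels column 3 and row 1, and a third shift makes cell $(2,1)$ tight. The backshift assigns rows 1, 2, 3 to columns 3, 1, 2, with value 57. The least dual is $u=(16,19,18)$, $v=(0,3,1)$, whose sum is also 57.

## 7. Worst Case Analysis

We next show that min-plus products cannot be avoided. It is convenient to change signs and write $(A*B)_{it}=\max_j(A_{ij}+B_{jt})$.

Let $A$ and $B$ have order $n$ and integer entries in $[0,W]$, and put $D=(n+1)W$. Take $3n$ sellers in the order

$$r_1,\dots,r_n,\quad o_1,\dots,o_n,\quad b_1,\dots,b_n.$$

Each seller $y$ has its own buyer $y'$, with $c(y,y')=D$. The only other bids that may be nonzero are

$$c(r_j,b'_t)=(n+1-t)W+B_{jt},\qquad c(o_i,r'_j)=D-W+A_{ij}. \tag{13}$$

All bids lie in $[0,D]$.

**Theorem 3.**

(a) For $1\le t\le n$, Thompson's dual of the subproblem ending just before $b_t$ has

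$$u(o_i)=(n-t)W+(A*B)_{it}. \tag{14}$$

Thus one complete recursive solution of order $3n$, with $C=(n+1)W$, gives $A*B$.

(b) Let $E$ have order $n$ and integer entries in $[0,2W]$. The values $Z_k$ of one instance of order $4n$, with the same $C$, determine whether $A_{ij}+B_{jt}>E_{it}$ for some $i,j,t$.

**Proof.** (a) Assigning each seller to its own buyer is optimal. In any optimal dual, therefore, $v(y')=D-u(y)$ for the sellers present, and $v(b'_s)=0$ for $s\ge t$. By (13),

$$u(r_j)\ge(n+1-t)W+B_{jt},\qquad u(o_i)\ge\max_j\big(A_{ij}-W+u(r_j)\big).$$

Take equality in both, and put $u(b_s)=0$ for $s<t$. All variables then lie in $[0,D]$. The cell $(r_j,b'_s)$ is feasible for $s<t$ because $v(b'_s)=D$. It is feasible for $s\ge t$ because its bid is nonincreasing in $s$. So this dual is optimal and has the smallest $u$, which gives (14).

(b) Insert a seller $q_t$ immediately before each $b_t$. Its bids are $c(q_t,o'_i)=(t+1)W-E_{it}$, and zero elsewhere. Pad with $n$ columns of zeros. Compare the value of the subproblem ending at $q_t$ with $D(2n+t-1)$, which is obtained by giving every seller other than the $q_s$ its own buyer.

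Suppose $A_{ij}+B_{jt}>E_{it}$. Assign $q_t$ to $o'_i$, $o_i$ to $r'_j$ and $r_j$ to $b'_t$. The value rises by $A_{ij}+B_{jt}-E_{it}>0$.

Suppose instead that $A*B\le E$ in every entry. The right side of (14) is nonincreasing in $t$. So for $s\le t$ the dual of part (a) satisfies

$$v(o'_i)\ \ge\ (s+1)W-(A*B)_{is}\ \ge\ c(q_s,o'_i).$$

It remains feasible with $u(q_s)=0$. Hence the value is exactly $D(2n+t-1)$ for every $t$. ∎

Part (a) explains the range of Theorem 1. The classical algebraic method [3] computes $A*B$ in $\tilde O(Wn^\omega)$ time, and its exponent reaches 3 at $W=n^{3-\omega}$. Under Theorem 3 this corresponds to $C=\Theta(n^{4-\omega})$, which is exactly where the exponent in Theorem 1 reaches 3. Any wider subcubic range for complete recursive solutions gives a correspondingly wider range for min-plus products.

## 8. Comparisons with Other Problems

Let $Y_k$ be the largest total bid of a matching with $k$ pairs, where any rows may be used. The numbers $Y_k$ are the coefficients of the max-plus polynomial studied in parametric assignment [11].

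Call a problem *truly subcubic* if, for each fixed polynomial bound on its integer entries, there is an $\varepsilon>0$ for which it has a randomized algorithm with bounded error and time $O(n^{3-\varepsilon})$.

**Theorem 4.** Under the hypotheses of Theorem 1 or Theorem 2, best matchings of all cardinalities can be found within the time stated there. Moreover, either all or none of the following are truly subcubic:

(i) computing a min-plus product;

(ii) computing a complete recursive solution;

(iii) computing $Z_1,\dots,Z_n$;

(iv) computing $Y_1,\dots,Y_n$.

**Proof.** Append $n$ rows with the entry $C+1$ in every original column, and pad with $n$ columns of zeros. Since $Y_{k+1}-Y_k\le C$, every optimal solution of the new $P_{n+t}$ gives original columns to all $t$ new rows. Its value is $t(C+1)+Y_{n-t}$. Its original cells, completed arbitrarily to $n-t$ pairs, form a best matching of that size. This proves the first statement, and it reduces (iv) to (iii).

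In the other direction, add $(n-i)(C+1)$ to every entry of row $i$. Replacing a used row by an unused earlier row now increases the value. So a best matching with $k$ pairs uses rows $1,\dots,k$, and its value is $Z_k$ plus a known constant. This reduces (iii) to (iv).

If (i) is truly subcubic, then so is (ii) by Theorem 2, after the error probability of each product has been reduced by repetition. A solution of (ii) gives (iii). Finally, after a change of sign and a translation of the weights, the question in Theorem 3(b) is the detection of a negative triangle. So if (iii) is truly subcubic, then (i) is too, by (F4). ∎

## 9. Conclusions

For a matrix of polynomially bounded integers known in advance, the assignments and prices found by the recursive method can be obtained in less than cubic time. For moderate costs the saving is a power of $n$, and it comes from the monotonicity of the duals. For general polynomial costs, such a saving is available exactly when it is available for the min-plus product.

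The methods depend on fast matrix multiplication and have not been programmed. They look ahead to later rows, so they do not apply when each $P_k$ must be solved before the next row is seen. We do not claim that the exponent $2.83$, or the loss from $\varepsilon$ to $\varepsilon/15$, is best possible.
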